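# On the exact limit of efficiency-loss free robustness in PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product-PCA (Hung and Huang, 2023) tolerates larger outliers than PCA while keeping its limiting distribution. This article determines how far such a gain can be pushed. Efficiency is measured in finite samples by the *premium* of an estimator, the largest factor by which it multiplies a Gaussian risk of PCA, over all losses and all covariance matrices. We first characterize the estimators with a given premium. We then prove, for every sample size $n$ and dimension $p$, that the optimal exponent to which the size of $k$ outliers can be damped at a finite premium is $(k+p-1)/(n+p-1)$. When $kp\log n=o(n)$, the ordering across an eigenvalue ratio $\rho$ can be protected at a premium tending to one against outliers of squared size up to $\rho^{n/(k+p-1)}$. No estimator with a subexponential premium does better. The limit is attained in polynomial time by a product of two covariance matrices with data-driven exponents. For the leading eigenvector we obtain the entire optimal bias curve. For weak spikes with $p$ proportional to $n$, a free gain persists but is limited to a constant factor.

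## 1 Introduction

Let $\boldsymbol X=[X_1,\ldots,X_n]^\top$ be a sample from $N_p(0,\Sigma)$ with law $P_\Sigma$, and let $\widehat S=\boldsymbol X^\top\boldsymbol X/n$. Write $\lambda_1\ge\cdots\ge\lambda_p>0$ and $\gamma_1,\ldots,\gamma_p$ for the eigenvalues and eigenvectors of $\Sigma$. For a given rank $r<p$, put
$$\mathcal S_r={\rm span}(\gamma_1,\ldots,\gamma_r),\qquad \rho=\lambda_r/\lambda_{r+1}>1 .$$
PCA estimates $\mathcal S_r$ by the leading eigen-subspace $\widetilde{\mathcal S}_r$ of $\widehat S$. A few outliers can lift a noise direction above a signal direction and ruin this estimate.

Building on Yata and Aoshima (2010), Hung and Huang (2023) introduced product-PCA (PPCA), which decomposes $\widehat S_1^{1/2}\widehat S_2^{1/2}$ for two random halves of the sample. They showed that it protects the ordering better than PCA and has the same limiting distribution. Hung, Jou, Huang and Eguchi (2025) obtained further protection from more blocks and other matrix means. Hung, Yeh and Huang (2024) found that PPCA does lose efficiency for weak spikes. These works analyze particular methods. They leave open how much robustness any method can obtain for free.

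### 1.1 Motivating examples

**Example 1.1.** Following Hung and Huang (2023), let $\Sigma$ have one eigenvalue $\rho$ and all others equal to 1. Let a fraction $\varepsilon$ of the data have squared length $\eta$ along a direction $\nu\perp\gamma_1$. Split the data into $m$ blocks, one of which holds the outliers, and multiply the $m$th roots of the population block covariances. Then $\nu$ overtakes $\gamma_1$ when
$$\eta>\frac{1-m\varepsilon}{m\varepsilon}(\rho^m-1).$$
PCA is the case $m=1$ and PPCA is the case $m=2$. How large can the power of $\rho$ be made?

Limiting distributions are too coarse to answer this question. Deleting the few most extreme observations leaves them unchanged, and first-order efficiency is even compatible with a high breakdown point (Gervini and Yohai, 2002). Deletion nevertheless has a cost.

**Example 1.2.** Let $p=1$ and $\Sigma=\sigma^2$. As $\sigma\to\infty$, the probability of the gross error $\{\widehat S\le1\}$ is of order $\sigma^{-n}$. If the largest observation is deleted, it is of order $\sigma^{-(n-1)}$. The risk of this error is multiplied by an unbounded factor.

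We therefore regard a PCA method as a positive semidefinite estimator $\widehat\Sigma$. Its **premium** is the smallest $K\in[1,\infty]$ such that
$$P_\Sigma(\widehat\Sigma\in\mathcal A)\le K\,P_\Sigma(\widehat S\in\mathcal A)\quad\text{for all }\Sigma\succ0\text{ and all Borel sets }\mathcal A. \tag{1}$$
Equivalently, $E_\Sigma L(\widehat\Sigma,\Sigma)\le K\,E_\Sigma L(\widehat S,\Sigma)$ for every loss $L\ge0$. A premium $1+\delta$ gives a literal meaning to "no efficiency loss". Every risk, test size and non-coverage probability of PCA, however small, grows by at most the factor $1+\delta$.

### 1.2 Contribution and organization

Our findings are as follows.

**(A)** The premium is determined by a matrix inequality and a volume inequality. For affine equivariant estimators it has a closed form (Theorem 1).

**(B)** For all $n$, $p$ and $k<n$, the optimal damping exponent for $k$ outliers is $(k+p-1)/(n+p-1)$. It is the same for every finite premium above one (Theorem 3).

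**(C)** When $kp\log n=o(n)$, the best power of $\rho$ in the ordering threshold is $n/(k+p-1)$ (Theorem 4). A calibrated form of product-PCA attains it at premium $1+\delta$ (Theorem 2). For fixed $p$ and many outliers, the limit stays the same if efficiency is required only of the estimated subspace (Theorem 5).

The view of robustness as insurance with a premium is due to Anscombe (1960), who considered a single loss. The closest impossibility results known to us relate tail behavior to breakdown in location and regression (He, Jurečková, Koenker and Portnoy, 1990). Optimal error exponents of estimators were studied by Kester and Kallenberg (1986). Our construction combines the product integration of Hung and Huang (2023) with the outlier ratios of Wilks (1963), the weighted matrix geometric mean (Bhatia, 2007) and the averaging of e-values (Vovk and Wang, 2021).

Section 2 treats efficiency and presents the method. Section 3 treats robustness, and Section 4 discusses what remains open. The Appendix contains the proofs.

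## 2 The Proposed Method: Calibrated Product-PCA

We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean or operator norm. Lebesgue measure on data matrices is denoted by ${\rm vol}$. For a randomized estimator, volumes are averaged over the randomization.

**Theorem 1.** *Let $n,p\ge1$ and $K<\infty$.*

*(a) An estimator $\widehat\Sigma$ has premium at most $K$ if and only if*
$$\widehat\Sigma\preceq\widehat S\ \text{ almost everywhere},\qquad {\rm vol}\{\widehat\Sigma\in\mathcal A\}\le K\,{\rm vol}\{\widehat S\in\mathcal A\}\ \text{ for all }\mathcal A. \tag{2}$$

*(b) Suppose that $n\ge p$, that $0\prec\widehat\Sigma\preceq\widehat S$ almost everywhere, and that $\widehat\Sigma(\boldsymbol XG^\top)=G\widehat\Sigma(\boldsymbol X)G^\top$ for all invertible $G$. Then the premium equals*
$$E_{I}\big\{(\det\widehat S/\det\widehat\Sigma)^{n/2}\big\}. \tag{3}$$

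By (3), the statistic $K^{-1}(\det\widehat S/\det\widehat\Sigma)^{n/2}$ has mean at most one under every Gaussian law. It is thus an e-value for the Gaussian model. An estimator may shrink $\widehat S$ in any direction, but each reduction of the determinant must be paid for with evidence against normality.

**Remark 1.** PPCA has an infinite premium. The sum of its eigenvalue estimates is at most $({\rm tr}\,\widehat S_1\,{\rm tr}\,\widehat S_2)^{1/2}$. The set on which this bound is at most 1 has infinite volume, whereas $\{{\rm tr}\,\widehat S\le1\}$ has finite volume.

Formula (3) suggests keeping the product and letting the evidence choose its exponents. Fix $\delta\in(0,1)$ and a number $k\ge1$ of outliers to guard against, with $k+p\le n$. For $t>k+p-1$, put
$$Z(t)=\int_{\mathbb R^{k\times p}}\det(I+Y^\top Y)^{-t/2}\,dY=\pi^{kp/2}\prod_{j=1}^p\frac{\Gamma\{(t-k-j+1)/2\}}{\Gamma\{(t-j+1)/2\}},$$
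and define the constants
$$d=k+p-1+\frac1n,\qquad D=\left\{\binom nk\frac{Z(d)}{\delta\,n^{kp}\,Z(n)}\right\}^{2/n}.$$

---

**Algorithm (calibrated product-PCA, CP-PCA)**

1. Start from $A_0=A=\boldsymbol X^\top\boldsymbol X$. Repeat $k$ times: remove the remaining observation with the largest leverage $X_i^\top A_0^{-1}X_i$, and subtract $X_iX_i^\top$ from $A_0$.
2. Compute
$$T=A_0^{-1/2}AA_0^{-1/2},\qquad b=D\det\{I+n^2(T-I)\}^{d/n},\qquad s=\min\left\{1,\frac{\max(\log b,0)}{\log\det T}\right\}.$$
3. Report the eigenvalues and eigenvectors of $\widehat\Sigma_{\rm cp}=n^{-1}A_0^{1/2}\,T^s\,A_0^{1/2}$.

---

Ties are broken by index. If $A_0$ becomes singular or $T=I$, we set $\widehat\Sigma_{\rm cp}=\widehat S$. When $A_0$ and $A$ commute, $n\widehat\Sigma_{\rm cp}$ is the product $A_0^{1-s}A^s$.

**Theorem 2.** *For all $n\ge k+p$, CP-PCA has premium at most $1+\delta$, and $P_\Sigma(\widehat\Sigma_{\rm cp}=\widehat S)\ge1-\delta$ for every $\Sigma$. For every data set with $A_0\succ0$,*
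$$A_0\preceq n\widehat\Sigma_{\rm cp}\preceq e^{\xi}\|T\|^{d/n}A_0,\qquad \xi=\frac{13kp\log n+2\log(1/\delta)}n. \tag{4}$$

**Remark 2.** CP-PCA also keeps the first-order efficiency of PPCA outside the Gaussian model. We always have $\|\widehat S-\widehat\Sigma_{\rm cp}\|\le k\max_i\|X_i\|^2/n$. For fixed $(k,p)$ and finite fourth moments, this is $o_p(n^{-1/2})$.

## 3 The Limit of Efficiency-Loss Free Robustness

### 3.1 Perturbation mechanism and the damping exponent

The sample now consists of $n-k$ clean rows $\boldsymbol X_c$ and $k$ outliers $\boldsymbol Y=[y_1,\ldots,y_k]^\top$ in unknown positions. We say that $\widehat\Sigma$ has *damping exponent* $\alpha\ge0$ if, for almost every $\boldsymbol X_c$, there is a constant $C$ such that
$$\|\widehat\Sigma\|\le C(1+\|\boldsymbol Y\|^2)^\alpha\quad\text{for all }\boldsymbol Y.$$
PCA has exponent 1, PPCA has exponent $1/2$ for a single outlier, and deletion has exponent 0.

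**Theorem 3.** *Let $p\ge1$ and $1\le k<n$, and put*
$$\alpha^*=\frac{k+p-1}{n+p-1}.$$

*(a) No estimator with a finite premium has a damping exponent below $\alpha^*$.*

*(b) For every $\alpha>\alpha^*$ and $\delta>0$, some estimator with premium at most $1+\delta$ has damping exponent $\alpha$.*

The theorem involves no limit in $n$ or $p$, and it covers $p>n$. For one outlier, square-root damping is available at a premium arbitrarily close to one when $p<n-1$. It is unavailable at any finite premium when $p\ge n$.

### 3.2 Optimal ordering-robustness

Let the clean rows be independent $N_p(0,\Sigma)$. The outliers have *size at most* $\eta$ if $y_i^\top\Sigma^{-1}y_i\le\eta$ for all $i$. Let $\widehat\theta$ be the largest principal angle between the estimated leading subspace and $\mathcal S_r$.

In Example 1.1, $\widehat\theta$ is 0 or $\pi/2$ according to whether the ordering is right or wrong. We take $\pi/4$ as the dividing value. For $1\le\kappa<\rho$, define $\theta^*(\kappa)\in[0,\pi/4)$ by
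$$\sin2\theta^*(\kappa)=\frac{\kappa^{1/2}-\kappa^{-1/2}}{\rho^{1/2}-\rho^{-1/2}}.$$

**Theorem 4 (Exact limit of ordering-robustness).** *Fix $\rho$. Let $n\to\infty$ with $kp\log n=o(n)$, $\eta\ge1$ and*
$$\eta^{(k+p-1)/n}\to\kappa\in[1,\infty).$$

*(a) Suppose that $\kappa<\rho$ and $\log(1/\delta)=o(n)$. Then CP-PCA satisfies $\widehat\theta\le\theta^*(\kappa)+o_p(1)$ for arbitrary outliers of size at most $\eta$, even if they depend on the clean data.*

*(b) Suppose that $\lambda_1=\lambda_r$, which is automatic for $r=1$, and that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Assume either*
$$\kappa>\rho\ \text{ and }\ \theta=\pi/4,\qquad\text{or}\qquad r=1,\ \ \kappa<\rho\ \text{ and }\ 0\le\theta<\theta^*(\kappa). \tag{5}$$
*Then, for every estimator with premium $e^{o(n)}$, there are nonrandom outliers of size at most $\eta$ under which $P(\widehat\theta>\theta)\to1$.*

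Over the covariance matrices with a given ratio $\rho$, the ordering threshold at every rank is therefore
$$\eta^*=\{\rho+o(1)\}^{n/(k+p-1)}. \tag{6}$$
For $r=1$, CP-PCA also attains the smallest possible worst-case bias throughout the range below the threshold. The converse assumes no equivariance, and the competing estimator may be designed with knowledge of $\Sigma$.

Definition (1) protects every feature of $\widehat S$, which may seem too much if only $\mathcal S_r$ matters. The next theorem weakens the requirement in two ways.

**Theorem 5.** *Fix $p$ and $\Sigma$, with $\lambda_1=\lambda_r$. Let $\widehat{\mathcal S}_r$ be an estimator of the subspace alone.*

*(a) Suppose that $P_{\Sigma'}(\widehat{\mathcal S}_r\in\mathcal A)\le e^{o(n)}P_{\Sigma'}(\widetilde{\mathcal S}_r\in\mathcal A)$ uniformly in $\Sigma'$ and $\mathcal A$. If $k=o(n)$, $\eta^{k/n}\to\kappa$ and (5) holds, then the conclusion of Theorem 4(b) holds.*

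*(b) Suppose only that, for each fixed $\Sigma'$ and each closed $\mathcal A$,*
$$\limsup n^{-1}\log P_{\Sigma'}(\widehat{\mathcal S}_r\in\mathcal A)\le\limsup n^{-1}\log P_{\Sigma'}(\widetilde{\mathcal S}_r\in\mathcal A).$$
*Let $\kappa>\rho$. For every sufficiently small fixed $\varepsilon>0$, there are $\lfloor\varepsilon n\rfloor$ outliers of size at most $\kappa^{1/\varepsilon}$ under which $P(\widehat\theta>\pi/4)\to1$.*

When $k\to\infty$, part (a) gives the same limit as (6). By part (b), no estimator with the error exponents of PCA keeps the ordering against a positive fraction of unrestricted outliers.

### 3.3 Weak spikes

Let $p/n\to c$ and $\Sigma=I+(\rho-1)\gamma_1\gamma_1^\top$. PCA separates the spike when $\rho>1+\sqrt c$, while PPCA needs a strictly larger $\rho$ (Hung, Yeh and Huang, 2024). By Theorem 2, CP-PCA with $\delta\to0$ has no such loss for $c<1$. It still gains robustness. Put $L=\rho\{1+c/(\rho-1)\}$.

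**Theorem 6.** *Let $k=1$ and $\rho>1+\sqrt c$.*

*(a) Let $0<c<1$ and $\log(1/\delta)=o(n)$. Let $y\perp\gamma_1$ be a nonrandom outlier with $\|y\|^2/p\to\zeta>1$. If $\zeta<\rho^{1/c}$, the angle between the leading eigenvector of CP-PCA and that of PCA on the clean rows tends to 0 in probability. For PCA on all rows, this angle tends to $\pi/2$ once $\zeta>1+(\rho-1)/c$.*

*(b) Let $0<c<\infty$ and $c(1+\log\zeta)>2L$, and draw $y$ uniformly from $\{\|y\|^2\le\zeta p\}$. For every estimator with premium $e^{o(n)}$, the leading eigenvector is within angle $\pi/4$ of the line through $y$ with probability tending to one.*

For example, with $c=0.1$ and $\rho=2$, the tolerated value of $\zeta$ rises from 11 for PCA to 1024 for CP-PCA. By part (b), it cannot be made unbounded.

## 4 Discussion

Hung and Huang (2023) raised the power of $\rho$ in the ordering threshold from one to two. We have shown that, when $kp\log n=o(n)$, it can be raised to $n/(k+p-1)$ and no further without an exponential increase in some Gaussian risk. Three points delimit the results.

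- **The notion of efficiency.** The premium is defined under the Gaussian model and accounts for rare events. This makes the guarantee in Theorem 2 very strong. It also means that the converses do not restrict methods that seek only the limiting distribution of PCA.
- **Unequal signal eigenvalues.** For $r\ge2$, threshold (6) is sharp over the class with a given $\rho$. We have not determined the optimal bias curve for each individual spectrum.
- **Weak spikes.** Theorem 6 shows that the optimal threshold is of order $p$, but its two constants do not match. The exact constant remains open.

## Appendix: Proofs

Write $\Omega=\Sigma^{-1}$, so that $P_\Sigma$ has density proportional to $\exp\{-n\,{\rm tr}(\Omega\widehat S)/2\}$. For a unit vector $u$, let $W_u$ be the compression of a matrix $W$ to $u^\perp$. The second condition in (2) is equivalent to
$$\int F(\widehat\Sigma)\,d\boldsymbol X\le K\int F(\widehat S)\,d\boldsymbol X\quad\text{for all measurable }F\ge0. \tag{7}$$
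The Jacobians used below are standard (Muirhead, 1982, Chapters 2–3).

### A.1 Proof of Theorem 1

(a) Assume (2). Then $e^{-n{\rm tr}(\Omega\widehat S)/2}\le e^{-n{\rm tr}(\Omega\widehat\Sigma)/2}$. Applying (7) to $F(W)=1_{\mathcal A}(W)e^{-n{\rm tr}(\Omega W)/2}$ gives (1).

Conversely, assume (1). Take $\Sigma=\sigma I$, cancel the normalizing constants, and let $\sigma\to\infty$. Monotone convergence gives the volume inequality.

Suppose that $\widehat\Sigma\preceq\widehat S$ fails on a set of positive volume. Then there are a rational matrix $B\succ0$ and rationals $0<t<t'$ for which the set $\{{\rm tr}(B\widehat S)<t,\ {\rm tr}(B\widehat\Sigma)>t'\}$ has positive volume. Take $\Sigma=\sigma B^{-1}$ and $\mathcal A=\{W:{\rm tr}(BW)>t'\}$. As $\sigma\to0$,
$$P_\Sigma(\widehat\Sigma\in\mathcal A)\ge e^{-\{nt+o(1)\}/(2\sigma)},\qquad P_\Sigma(\widehat S\in\mathcal A)=P(\chi^2_{np}>nt'/\sigma)=e^{-\{nt'+o(1)\}/(2\sigma)}.$$
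This contradicts (1).

(b) Let $O$ be uniform among the $n\times p$ matrices with orthonormal columns, and let $dG$ be a suitably normalized Haar measure on $GL(p)$. Then
$$\int f(\boldsymbol X)\,d\boldsymbol X=E_O\int f(OG^\top)|\det G|^n\,dG .$$
At $\boldsymbol X=OG^\top$ we have $n\widehat S=GG^\top$ and $n\widehat\Sigma=GMG^\top$, where $M=n\widehat\Sigma(O)$. Haar measure on $GL(p)$ is right invariant, so the substitution $G\mapsto GM^{-1/2}$ gives
$$\int F(\widehat\Sigma)\,d\boldsymbol X=E_O\{(\det M)^{-n/2}\}\int F(\widehat S)\,d\boldsymbol X.$$
The ratio $\det\widehat\Sigma/\det\widehat S=\det M$ depends only on the column space of $\boldsymbol X$, which is uniform under $P_I$. Part (a) now gives (3). ∎

### A.2 Proof of Theorem 2

Leverages and the eigenvalues of $T$ are affine invariant, and $n\widehat\Sigma_{\rm cp}=A_0(A_0^{-1}A)^s$. Hence CP-PCA is affine equivariant. Since $T\succeq I$ and $0\le s\le1$, we have $A_0\preceq n\widehat\Sigma_{\rm cp}\preceq A$.

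For a fixed set $J$ of $k$ rows, let $T_J$ and $b_J$ be the quantities obtained by removing $J$. Under $P_I$ we have $T_J=I+Y^\top Y$, where $Y$ has the matrix $t$ density $\det(I+Y^\top Y)^{-n/2}/Z(n)$ (Dickey, 1967). Therefore
$$E_I\{(\det T_J/b_J)^{n/2}\}=\frac{D^{-n/2}}{Z(n)}\int\det(I+n^2Y^\top Y)^{-d/2}\,dY=\delta\Big/\binom nk .$$
By the definition of $s$,
$$(\det\widehat S/\det\widehat\Sigma_{\rm cp})^{n/2}=(\det T)^{n(1-s)/2}\le1+\sum_J(\det T_J/b_J)^{n/2}.$$
Theorem 1(b) bounds the premium by $1+\delta$. If $s<1$, the sum exceeds one. By Markov's inequality this has probability at most $\delta$.

It remains to prove the upper bound in (4). The matrix $T-I$ has rank at most $w=\min(k,p)$, so $\det\{I+n^2(T-I)\}\le n^{2w}\det T$. Moreover, $wd-kp=w(w-1+1/n)\le kp$.

Each factor in $Z(d)$ has the form $\Gamma(x)/\Gamma(x+k/2)$ with $x\ge1/(2n)$. It is at most $2(x+k/2)/x\le n^4$. Each factor in $1/Z(n)$ is at most $n^{k/2}$. Thus $Z(d)/Z(n)\le n^{4p+kp/2}$. Together with $\binom nk\le n^k$, these bounds give
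$$\log b\le\xi+(d/n)\log\det T .$$
Since $\log\|T\|\le\log\det T$, we obtain $s\log\|T\|\le\xi+(d/n)\log\|T\|$. ∎

### A.3 Proof of Theorem 3

Let $m=\min(n,p)$, and write the singular value decomposition as $\boldsymbol X=O\,{\rm diag}(\ell)^{1/2}V^\top$ with $\ell_1>\cdots>\ell_m$. Up to a constant, volume is the product of the uniform laws of $O$ and $V$ with $f(\ell)\,d\ell$, where
$$f(\ell)=\prod_i\ell_i^{(|n-p|-1)/2}\prod_{i<j}(\ell_i-\ell_j). \tag{8}$$

(a) For a set $U$ of unit vectors, let $\mathcal Y(\eta,U)$ consist of the outliers satisfying
$$\frac{y_1}{\|y_1\|}\in U,\qquad \frac\eta4\le\|y_1\|^2\le\eta,\qquad y_i=t_iy_1+z_i\quad(i\ge2), \tag{9}$$
where $|t_i|\le1$, $z_i\perp y_1$ and $\|z_i\|\le1$. Its volume is proportional to $\eta^{(k+p-1)/2}$. Here we take $U$ to be the whole sphere.

Suppose that $\widehat\Sigma$ has a finite premium and exponent $\alpha$. There is a bounded set $\mathcal B$ of clean samples, of positive volume, on which the damping bound holds with one constant for almost every $\boldsymbol Y$. On $\mathcal B\times\mathcal Y(\eta,U)$, the compression of $\widehat S$ to $y_1^\perp$ is bounded uniformly in $\eta$. Since $\widehat\Sigma\preceq\widehat S$, for $\eta\ge1$ we have, almost everywhere on this set,
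$$\lambda_1(\widehat\Sigma)\le C\eta^\alpha,\qquad\lambda_j(\widehat\Sigma)\le C\quad(j\ge2).$$
By (8), the set where $\widehat S$ obeys these bounds has volume $O(\eta^{\alpha(n+p-1)/2})$. Letting $\eta\to\infty$ in (2) gives $\alpha(n+p-1)\ge k+p-1$.

(b) We may assume $\alpha<1$. Let $R(\boldsymbol X)$ be the least integer power of 2 that is at least the sum of the $n-k$ smallest values of $\|X_i\|^2$. For a constant $M\ge1$, set
$$\psi_R(x)=\min\{x,(MR)^{1-\alpha}x^\alpha\},\qquad n\widehat\Sigma=V\,{\rm diag}\{\psi_{R(\boldsymbol X)}(\ell_i)\}V^\top,$$
with $\widehat\Sigma=0$ if that sum vanishes. Then $\widehat\Sigma\preceq\widehat S$. The estimator has exponent $\alpha$ because $R(\boldsymbol X)\le2\,{\rm tr}(\boldsymbol X_c^\top\boldsymbol X_c)$.

We verify the volume inequality, with constants $C$ depending only on $(n,p,\alpha)$. Where $\ell_1\le MR(\boldsymbol X)$ we have $\widehat\Sigma=\widehat S$, and this region contributes at most ${\rm vol}\{\widehat S\in\mathcal A\}$. Now fix a value $R$ and a vector $\ell$ with exactly $w\ge1$ entries above $MR$.

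If $R(\boldsymbol X)=R$, some set $H$ of $n-k$ rows satisfies $\sum_{i\in H}O_{ij}^2\le R/\ell_j$ for all $j$. Generate the first $w$ columns of $O$ by the QR decomposition of a standard Gaussian $n\times w$ matrix. The triangular factor is independent of these columns and has norm at most $C$ with probability at least $1/2$. When both events occur, the $j$th Gaussian column has squared norm at most $CR/\ell_j$ on $H$, because $R/\ell_j$ increases with $j$. Hence
$$P_O\{R(\boldsymbol X)=R\}\le C\prod_{j\le w}(R/\ell_j)^{(n-k)/2}.$$

Put $\ell_i'=\psi_R(\ell_i)$. For $i\le w$ and $j>i$, concavity gives
$$\frac{\ell_i-\ell_j}{\ell_i'-\ell_j'}\le\frac{d\ell_i}{d\ell_i'}=\frac{\ell_i}{\alpha\ell_i'} .$$
It follows from (8) that $f(\ell)\,d\ell\le C\prod_{i\le w}(\ell_i/\ell_i')^{(n+p-1)/2}f(\ell')\,d\ell'$.

Let $\tau=\{n-k-(1-\alpha)(n+p-1)\}/2$, which is positive because $\alpha>\alpha^*$. Multiplying the two bounds, the value $R$ contributes a density, relative to $f(\ell')\,d\ell'\,dV$, of at most
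$$CM^{-1/2}(MR/\ell_1)^{\tau}=CM^{-1/2}(MR/\ell_1')^{\tau/\alpha}.$$
The sum over the powers of 2 with $MR<\ell_1'$ is geometric. The premium is therefore at most $1+CM^{-1/2}$, and we take $M$ large. ∎

### A.4 Three matrix lemmas

The first lemma is a relative $\sin2\theta$ bound. It uses the reflection device of Davis and Kahan (1970); see Li (2000) for related bounds.

**Lemma 1.** *If $\Sigma\preceq W\preceq\kappa\Sigma$ with $\kappa<\rho$, the leading $r$-dimensional eigen-subspace $Q$ of $W$ is within angle $\theta^*(\kappa)$ of $\mathcal S_r$.*

*Proof.* Let $R$ be the reflection that equals $I$ on $Q$ and $-I$ on $Q^\perp$. Then $R\Sigma R\preceq RWR=W\preceq\kappa\Sigma$. So $B=\Sigma^{-1/2}R\Sigma^{1/2}$ satisfies $\|B\|\le\kappa^{1/2}$ and $B^{-1}=B$. Its singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and
$$\|B^\top-B\|=\|B^\top-B^{-1}\|\le\kappa^{1/2}-\kappa^{-1/2}.$$
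Use blocks for $\mathcal S_r\oplus\mathcal S_r^\perp$, and put $N=\Sigma_1^{1/2}R_{12}\Sigma_2^{-1/2}$. The $(1,2)$ block of $B^\top-B$ is $N-\Sigma_1^{-1}N\Sigma_2$. Its norm is at least
$$(1-\rho^{-1})\|N\|\ge(\rho^{1/2}-\rho^{-1/2})\|R_{12}\|.$$
If $\theta$ is the largest principal angle, then $\|R_{12}\|\ge\sin2\theta$. Hence $\sin2\theta\le\sin2\theta^*(\kappa)<1$.

The same bound holds along the segment from $\Sigma$ to $W$, where the eigenvalue gap stays open because $\kappa<\rho$. The angle starts at zero and is continuous, so it stays below $\pi/4$. ∎

**Lemma 2.** *Let $Q$ be a leading eigen-subspace of $W\succeq0$. Let $u$ be a unit vector at angle at least $\beta\in(0,\pi/4]$ from $Q$. Then $\|W\|\le\|W_u\|/\sin^2\beta$, and there is a vector $g$ with*
$$g^\top u=1,\qquad\|g\|\le2/\sin^2\beta,\qquad g^\top Wg\le\|W_u\|/\sin^22\beta .$$

*Proof.* A top eigenvector in $Q$ has a projection of length at least $\sin\beta$ on $u^\perp$. This gives the first claim.

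Write $u=v\cos\phi+w\sin\phi$, with unit vectors $v\in Q$ and $w\perp Q$ and with $\beta\le\phi\le\pi/2$. Put $x=v^\top Wv$ and $y=w^\top Ww$, so that $x\ge y$. If $x=0$, take $g=u$.

Otherwise let $h=x\sin^2\phi+y\cos^2\phi$. Evaluating $W$ at $v\sin\phi-w\cos\phi\in u^\perp$ shows that $h\le\|W_u\|$. Take
$$g=(vy\cos\phi+wx\sin\phi)/h.$$
Then $g^\top u=1$, $\|g\|\le2x/h\le2/\sin^2\beta$ and $g^\top Wg=xy/h$. Finally, $h\ge\sqrt{xy}\sin2\beta$. For $\phi\le\pi/4$ this is the arithmetic–geometric mean inequality, and for $\phi>\pi/4$ it follows from $h\ge(x+y)/2$. ∎

**Lemma 3.** *Assume $\lambda_1=\lambda_r$ and (5). There are $\beta\in(0,\pi/4]$ and a unit vector $u$ at angle $\beta+\theta$ from $\mathcal S_r$ such that*
$$\kappa_0:=(u^\top\Omega u)\,\|\Sigma_u\|/\sin^22\beta<\kappa .$$
*Both $\beta$ and $\kappa_0$ depend only on $(\rho,\theta)$.*

*Proof.* If $\theta=\pi/4$, take $\beta=\pi/4$ and $u=\gamma_{r+1}$. This gives $\kappa_0=\rho$.

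In the other case of (5), take $u=\gamma_1\cos(\beta+\theta)+\gamma_2\sin(\beta+\theta)$ and put $t=\frac12\log\rho$. Then
$$\|\Sigma_u\|=\lambda_1\lambda_2\,u^\top\Omega u=\sqrt{\lambda_1\lambda_2}\,\{\cosh t-\sinh t\cos(2\beta+2\theta)\}.$$
Choosing $\cos2\beta=\tanh t\cos2\theta$ gives $\kappa_0^{1/2}=z+\sqrt{1+z^2}$, where $z=\sinh t\sin2\theta$. Thus $\theta=\theta^*(\kappa_0)$, and so $\kappa_0<\kappa$. ∎

### A.5 Proof of Theorem 4

(a) Let $A_c=\boldsymbol X_c^\top\boldsymbol X_c$, and let $h$ be the largest value of $X_i^\top A_c^{-1}X_i$ over the clean rows. Standard Gaussian bounds give
$$\|\Omega^{1/2}A_c\Omega^{1/2}/n-I\|=o_p(1),\qquad h=O_p\{(p+\log n)/n\}.$$
Hence $kh=o_p(1)$. We claim that, when $kh<1$,
$$(1-kh)A_c\preceq A_0\preceq(1-kh)^{-1}A_c .$$
The lower bound holds because at most $k$ clean rows are removed, and each satisfies $X_iX_i^\top\preceq hA_c$.

If no clean row is removed, then $A_0=A_c$. Otherwise, let $A'\succeq A_c$ be the current matrix just before the first clean row is removed. That row has leverage at most $h$, and hence so does every remaining outlier. Therefore $A'\preceq A_c+khA'$. Since $A_0\preceq A'$, the claim follows.

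Consequently $\|T\|\le\{1+o_p(1)\}(1+\eta)$. We also have $\xi\to0$ and $(1+\eta)^{d/n}\to\kappa$. By (4),
$$\{1-o_p(1)\}\Sigma\preceq\widehat\Sigma_{\rm cp}\preceq\{\kappa+o_p(1)\}\Sigma .$$
Lemma 1, applied after rescaling, completes this part.

(b) We compare the volume of the contaminated samples with the volume available to acceptable estimates. Take $u$ and $\beta$ from Lemma 3, and fix $\kappa_1\in(\kappa_0,\kappa)$. Let $U$ be the cap of angular radius $\epsilon$ around $u$, where $\epsilon>0$ is a small constant. For $v\in U$, let $\Omega_{[v]}$ equal $\Sigma_v^{-1}$ on $v^\perp$ and annihilate $v$. We will use the identity $\det\Sigma_v=(v^\top\Omega v)\det\Sigma$.

Let $\mathcal W$ consist of those $W\succeq0$ that have a leading $r$-dimensional eigen-subspace within angle $\theta$ of $\mathcal S_r$ and that satisfy, for some $v\in U$,
$$\|W_v\|\le\|\Sigma_v\|+\epsilon,\qquad{\rm tr}(\Omega_{[v]}W)\le p-1+\epsilon. \tag{10}$$

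*Step 1: the available volume.* Apply Lemma 2 to $v$ with angle $\beta-\epsilon$. It shows that $\mathcal W$ is bounded in operator norm, uniformly in $n$. It also supplies, for each $W\in\mathcal W$, a bounded vector $g$ with $g^\top v=1$.

Take a $1/n$-net within the set of such pairs $(v,g)$. Its cardinality is $e^{O(p\log n)}=e^{o(n)}$. For small $\epsilon$ and large $n$, each $W\in\mathcal W$ satisfies, at some point of the net,
$${\rm tr}(\Omega_{[v]}W)\le p-1+2\epsilon,\qquad g^\top Wg\le m_v:=\kappa_1e^{-2\epsilon}/(v^\top\Omega v).$$
The matrix $B=\Omega_{[v]}+gg^\top/m_v$ then satisfies ${\rm tr}(BW)\le p+2\epsilon$ and
$$\det B^{-1}=m_v\det\Sigma_v=\kappa_1e^{-2\epsilon}\det\Sigma .$$
A Gaussian integral gives ${\rm vol}\{{\rm tr}(B\widehat S)\le t\}\le e^{nt/2}(2\pi)^{np/2}(\det B)^{-n/2}$. Summing over the net,
$${\rm vol}\{\widehat S\in\mathcal W\}\le e^{o(n)}V_n\kappa_1^{n/2},\qquad V_n=\{(2\pi e)^p\det\Sigma\}^{n/2}. \tag{11}$$

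*Step 2: the contaminated samples.* Note that $\kappa>1$, so $\eta\to\infty$. Draw the outliers uniformly from the set $\mathcal Y(\lambda_p\eta/2,U)$ defined in (9), independently of the clean rows. For large $n$ they have size at most $\eta$. The volume of this set is at least
$$e^{-O(kp\log n)}\eta^{(k+p-1)/2}=e^{o(n)}\kappa^{n/2}.$$
We have ${\rm tr}(\Omega A_c)\sim\chi^2_{(n-k)p}$, which equals $np+o_p(n)$. Hence, on an event of probability tending to one, the joint density of the whole sample is at most $e^{o(n)}V_n^{-1}\kappa^{-n/2}$.

Take $v=y_1/\|y_1\|$. The outliers contribute trace at most $k/n$ to $\widehat S_v$. Also ${\rm tr}(\Omega_{[v]}A_c)\sim\chi^2_{(n-k)(p-1)}$. With probability tending to one, $\widehat S$ therefore satisfies (10). The contaminated law is absolutely continuous, so $\widehat\Sigma\preceq\widehat S$ almost surely by Theorem 1. Thus $\widehat\Sigma$ satisfies (10) as well.

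Combining (2) and (11),
$$P(\widehat\theta\le\theta)\le o(1)+e^{o(n)}V_n^{-1}\kappa^{-n/2}\,{\rm vol}\{\widehat\Sigma\in\mathcal W\}\le o(1)+e^{o(n)}(\kappa_1/\kappa)^{n/2}\to0 .$$
By Fubini's theorem, some nonrandom choice of the outliers satisfies the same bound. ∎

### A.6 Proof of Theorem 5

Take $u$, $\beta$ and $\kappa_0$ from Lemma 3, with $\theta=\pi/4$ in part (b). Fix $\kappa_1\in(\kappa_0,\kappa)$. For an $r$-dimensional subspace $Q$, let $\mathcal C(Q)$ be the closed convex cone of matrices $W\succeq0$ that have $Q$ as a leading eigen-subspace.

Let $Q$ be within angle $\theta$ of $\mathcal S_r$. Suppose that $W\in\mathcal C(Q)$ and $W_u\preceq\Sigma_u$. The Schur complement formula and Lemma 2 give
$$\det W\le(\det W_u)\,g^\top Wg\le\kappa_0\det\Sigma .$$
Maximizing $\log\det W$ under these constraints is a convex program, and a small multiple of $I$ is a Slater point. There is therefore a multiplier $B\succeq0$ with $Bu=0$ such that
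$$\log\det W-{\rm tr}(BW)\le\log(\kappa_0\det\Sigma)-{\rm tr}(B\Sigma)\quad\text{for all }W\in\mathcal C(Q). \tag{12}$$

Every nonzero $W\in\mathcal C(Q)$ has ${\rm tr}(BW)>0$, since otherwise $I+tW$ would violate (12) for large $t$. By compactness, ${\rm tr}(BW)\ge c_0\|W\|$ on the cones of all subspaces near $Q$, for some $c_0>0$. So the left side of (12) is maximized over these cones on a common compact set. By upper semicontinuity, (12) holds with $\kappa_1$ in place of $\kappa_0$ for all subspaces in a closed neighborhood $\mathcal A$ of $Q$. Finitely many such neighborhoods cover the subspaces within angle $\theta$ of $\mathcal S_r$.

The image of volume under $\widehat S$ is $c_n(\det W)^{(n-p-1)/2}\,dW$, where $c_n=(2\pi e)^{np/2}e^{o(n)}$. Put $\Omega'=B+I/\eta$. Since $\Omega'\succeq B$, the preceding bounds yield
$$\int1_{\mathcal A}(\widetilde{\mathcal S}_r)\,e^{-n{\rm tr}(\Omega'\widehat S)/2}\,d\boldsymbol X\le e^{o(n)}V_n\kappa_1^{n/2}e^{-n{\rm tr}(B\Sigma)/2}. \tag{13}$$
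Apply the efficiency assumption at $\Sigma'=(\Omega')^{-1}$. It gives (13) with $\widehat{\mathcal S}_r$ in place of $\widetilde{\mathcal S}_r$. In part (b) we take $\eta=\kappa^{1/\varepsilon}$, so that $\Sigma'$ is fixed, as required.

Draw the outliers independently and uniformly from
$$\{tu+z:\ t^2\le\lambda_p\eta/4,\ z\perp u,\ \|z\|\le1\}.$$
For large $\eta$ they have size at most $\eta$. With probability tending to one, the joint density of the sample is at most $e^{Ck+o(n)}V_n^{-1}\eta^{-k/2}$. Because $Bu=0$, with probability tending to one we also have
$$n\,{\rm tr}(\Omega'\widehat S)\le n\,{\rm tr}(B\Sigma)+C(k+n/\eta)+o(n).$$
Here $C$ does not depend on $k$ or $\eta$. Using (13) and summing over the finite cover,
$$P(\widehat\theta\le\theta)\le o(1)+\exp\left\{\frac n2\log\kappa_1-\frac k2\log\eta+C\Big(k+\frac n\eta\Big)+o(n)\right\}.$$
In part (a), the exponent is $\frac n2\log(\kappa_1/\kappa)+o(n)$. In part (b), it has the additional term $Cn(\varepsilon+\kappa^{-1/\varepsilon})$, and it still tends to $-\infty$ for small $\varepsilon$. Fubini's theorem again gives nonrandom outliers. ∎

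### A.7 Proof of Theorem 6

Let $S_c=A_c/n$. Its largest eigenvalue tends to $L$, and its second largest tends to $(1+\sqrt c)^2$ (Baik and Silverstein, 2006). Its spectral distribution tends to the Marchenko–Pastur law $\mu_c$. The transform $G(z)=\int(z-t)^{-1}d\mu_c(t)$ satisfies $G(L)=1/(\rho-1+c)$.

(a) The variable $x=y^\top A_c^{-1}y$ is distributed as $\|y\|^2/\chi^2_{n-p}$, so it tends to $c\zeta/(1-c)$. The leverage $x/(1+x)$ of the outlier thus has a limit above $c$. The clean leverages are at most their values in the clean sample, which are ${\rm Beta}\{p/2,(n-1-p)/2\}$ variables with maximum tending to $c$. Hence the algorithm removes $y$ with probability tending to one.

For $k=1$ we have $Z(t)=\pi^{p/2}\Gamma\{(t-p)/2\}/\Gamma(t/2)$. Stirling's formula gives $b\to\zeta^c/(1-c)$, which lies strictly between 1 and the limit of $1+x$. Writing $f=y/\|y\|$, we obtain
$$\widehat\Sigma_{\rm cp}=S_c+\omega ff^\top,\qquad\omega=\frac{(b-1)\|y\|^2}{nx}\to\zeta^c-1+c .$$
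For PCA the same representation holds with $\omega\to c\zeta$.

By rotational invariance, we may take $f$ uniform in $\gamma_1^\perp$ and independent of $S_c$. Let $(\ell_i,e_i)$ be the eigenpairs of $S_c$. Then $f^\top e_1\to0$, and for $z>(1+\sqrt c)^2$,
$$\sum_{i\ge2}\frac{(f^\top e_i)^2}{z-\ell_i}\to G(z).$$
Up to $o_p(1)$ in norm, $S_c+\omega ff^\top$ is block diagonal with respect to $e_1$ and $e_1^\perp$. Apply the secular equation for a rank-one perturbation to the second block, as in Benaych-Georges and Nadakuditi (2011). Its top eigenvalue stays below $L$ by a fixed margin if $\lim\omega G(L)<1$, and above $L$ by a fixed margin if $\lim\omega G(L)>1$. Substituting the two limits of $\omega$ proves both claims.

(b) Let $\mathcal E$ be the event that the leading eigenvector of $\widehat\Sigma$ is at angle at least $\pi/4$ from $f=y/\|y\|$ and that $\|S_c\|\le L+\epsilon$. By Theorem 1, $\widehat\Sigma\preceq S_c+yy^\top/n$ almost surely. Lemma 2 then gives $\|\widehat\Sigma\|\le2(L+\epsilon)$ on $\mathcal E$.

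Split the trace of $\Omega^{1/2}\widehat\Sigma\Omega^{1/2}$ along $\Omega^{1/2}y$ and its orthogonal complement. Since $\Omega\preceq I$,
$${\rm tr}(\Omega\widehat\Sigma)\le{\rm tr}(\Omega S_c)+2(L+\epsilon)\quad\text{on }\mathcal E .$$
The ball from which $y$ is drawn has volume $(2\pi e\zeta)^{p/2}e^{o(n)}$. Applying (7) to $F(W)=e^{-n{\rm tr}(\Omega W)/2}$ gives
$$P(\mathcal E)\,(e\zeta)^{p/2}e^{-n(L+\epsilon)}\le e^{o(n)} .$$
Since $c(1+\log\zeta)>2L$, we conclude that $P(\mathcal E)\to0$ for small $\epsilon$. ∎

## References

Anscombe, F. J. (1960). Rejection of outliers. *Technometrics*, 2, 123–146.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 97, 1382–1408.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 494–521.

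Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1–46.

Dickey, J. M. (1967). Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Annals of Mathematical Statistics*, 38, 511–518.

Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *Annals of Statistics*, 30, 583–616.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58, 1195–1214.

Hung, H. and Huang, S.-Y. (2023). On the efficiency-loss free ordering-robustness of product-PCA. arXiv:2302.11124.

Hung, H., Jou, Z.-Y., Huang, S.-Y. and Eguchi, S. (2025). The $\phi$-PCA framework: a unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.

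Hung, H., Yeh, C.-C. and Huang, S.-Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.

Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Annals of Statistics*, 14, 648–664.

Li, R.-C. (2000). Relative perturbation theory: IV. $\sin2\theta$ theorems. *Linear Algebra and its Applications*, 311, 45–60.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics*, 49, 1736–1754.

Wilks, S. S. (1963). Multivariate statistical outliers. *Sankhyā A*, 25, 407–426.

Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *Journal of Multivariate Analysis*, 101, 2060–2077.
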